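# Limits of Instrumental-Variable Identification of Unstable LTI Systems Using Non-Causal FIR Models: Which Laurent Series Is Learned, and How Many Instruments Are Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

Al-Tawaha, Jin and Aljanaideh (2026) estimate the Laurent coefficients of a plant from $N$ closed-loop samples. They fit a non-causal finite impulse response (FIR) model with $\mu$ lags and use the same lags of the injected excitation as instruments. Under instrument-strength and concentration hypotheses they obtain the rate $N^{-1/2}$, up to logarithms and truncation terms. We analyze this estimator without those hypotheses, for a fixed unstable plant with no unit-circle poles, Gaussian signals, nonzero measurement noise and $\mu=o(\sqrt N)$.

Under any strictly causal output feedback that keeps the state and input second moments bounded, the error of the fitted model is at least of order $1/\mu$. Under stabilizing linear feedback with no unit-circle poles, the coefficient error stays away from zero for all horizons with $\mu$ at least the number of unstable loop poles. For these linear loops we describe the error precisely. With logarithmic horizons, each fixed coefficient converges to the Laurent coefficient on the circle of radius $\lim N^{1/(2\mu)}$, provided no loop pole lies on that circle. With a long preview, the error concentrates at the oldest lags and converges to a ratio of Gaussian matrices. Finally, if truncation is negligible and $\mu=o(N^{1/3})$, extra past instruments restore the rate $\sqrt{\mu/N}$ exactly when the number of extra lags reaches a controllability index.

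**Keywords:** Closed-loop identification; Unstable LTI systems; Non-causal FIR; Weak instruments; Lower bounds.

## 1 Introduction

Finite-sample identification of stable linear time-invariant (LTI) systems often begins by regressing the output on past inputs (Oymak & Ozay, 2019). An unstable plant has a growing impulse response and must be observed under feedback. Predictor-based methods handle feedback by adding past outputs to the regression (Lale et al., 2020; Lee & Lamperski, 2020). Non-causal FIR models add future inputs instead, and target the decaying Laurent coefficients on the unit circle (Aljanaideh & Bernstein, 2017).

Al-Tawaha, Jin and Aljanaideh (2026), cited below as [AJA], combine the non-causal model with an instrumental-variable (IV) estimator that needs no knowledge of the controller. Their error bound has order $(\lambda_{\rm IV}N)^{-1/2}$, where $\lambda_{\rm IV}$ measures instrument strength. It assumes that the truncation tails have small empirical correlation with the instruments. The natural improvement would be to derive these conditions from closed-loop stability, at least for linear controllers and well-chosen horizons. We show that this is impossible for unstable plants, and we determine what can be recovered.

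Several ingredients of our analysis have precedents. IV methods with surplus instruments are classical (Söderström & Stoica, 1983; Gilson & Van den Hof, 2005), and Thams et al. (2022) give rank conditions for lagged instruments in fixed dimension. Ratios of Gaussian variables are the familiar limits of unidentified or weakly identified IV estimators (Phillips, 1989; Staiger & Stock, 1997). Those results assume a degenerate or vanishing first stage. Here the loop is fixed, and the excitation reaches the input at every frequency.

The weakness comes from the finite window. Toeplitz matrices whose symbol winds around the origin have very small singular values (Reichel & Trefethen, 1992; Böttcher & Silbermann, 1999). Davies and Hager (2009) and Sjöstrand and Vogel (2021) study the eigenvalues of such matrices under perturbations with independent entries, by reducing to a small matrix. We borrow that reduction. Our radius $N^{1/(2\mu)}$ is the analogue of the circle on which the eigenvalues of a perturbed Jordan block gather. In identification, however, the perturbation consists of dependent sample correlations, and the unknown is the solution of a noisy linear system.

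**Contributions.** The results allow multiple inputs, multiple outputs and repeated poles. They assume a fixed unstable plant, Gaussian signals, nonzero measurement noise and $\mu=o(\sqrt N)$. The lower bounds concern this family of estimators and are not minimax bounds.

- **Lower bounds across horizons.** For nonlinear feedback with bounded second moments, the model error is at least of order $1/\mu$, which is $1/\log N$ at logarithmic horizons. For linear loops with no unit-circle poles, no choice of horizons is consistent once $\mu$ is at least the number of unstable loop poles.

- **What the estimator learns.** For these linear loops and logarithmic horizons, away from transition points, we identify the limiting Laurent series and the exact order of the error. For a long preview we obtain the limit law and the number of coefficients that must be discarded.

- **The exact number of extra instruments.** For these linear loops, with negligible truncation and $\mu=o(N^{1/3})$, the error drops from at least constant order to $O_P(\sqrt{\mu/N})$ when the number of extra lags reaches a controllability index.

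## 2 Background and Preliminaries

The plant and its input are

$$
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+B_ww(k),\qquad x(0)=0,\\
y(k)&=Cx(k)+Du(k)+v(k),\qquad u(k)=f(k)+c(k),
\end{aligned}
$$

with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^p$ and $y(k)\in\mathbb R^m$. Here $f$ is the feedback action and $c$ is the known excitation. The first two assumptions hold throughout.

**Assumption 2.1.** The sequences $c,w,v$ are independent, centered, i.i.d. Gaussian, with covariances $\sigma_c^2I$, $\sigma_w^2I$, $\sigma_v^2I$, where $\sigma_c,\sigma_v>0$. We rescale all signals so that $\sigma_c=1$.

**Assumption 2.2.** The realization of $G(z)=C(zI-A)^{-1}B+D$ is minimal. It has no poles on the unit circle and $n_{\rm u}\ge1$ poles outside it.

Each theorem also uses one of the following.

**Assumption 2.3 (general loop).** Each $f(k)$ is a measurable function of $y(0),\dots,y(k-1)$, and $\sup_k\mathbb E(\|x(k)\|^2+\|u(k)\|^2)<\infty$.

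**Assumption 2.4 (linear loop).** Either $f=K(z)y$, where $K$ is rational, strictly proper, internally stabilizing and has no unit-circle poles, or $f=-Kx$ with $A-BK$ stable.

The second case covers the state feedback used in the simulations of [AJA].

The loop is fixed and $N\to\infty$. We write $a\lesssim b$ for an inequality up to a constant depending only on the loop and the noise levels, and $a\asymp b$ for inequalities in both directions. The notation $X_N=\Omega_P(a_N)$ means

$$
\lim_{s\downarrow0}\limsup_{N\to\infty}\mathbb P(X_N\le sa_N)=0,
$$

and $\Theta_P$ means both $O_P$ and $\Omega_P$. Unmarked matrix norms are spectral norms.

### 2.1 Laurent expansions on different circles

Split the realization into stable and unstable parts, with subscripts s and u. On the unit circle, $G(z)=\sum_iH_iz^{-i}$, where

$$
H_i=\begin{cases}C_{\rm s}A_{\rm s}^{i-1}B_{\rm s},&i\ge1,\\ D-C_{\rm u}A_{\rm u}^{-1}B_{\rm u},&i=0,\\-C_{\rm u}A_{\rm u}^{i-1}B_{\rm u},&i\le-1.\end{cases}
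$$

Suppose the circle $|z|=R>1$ contains no pole. Write $A_{\rm u}=\operatorname{diag}(A_{\rm in},A_{\rm out})$, with eigenvalues inside and outside that circle. The Laurent coefficients on $|z|=R$ are

$$
H_i^{(R)}=H_i+C_{\rm in}A_{\rm in}^{i-1}B_{\rm in},\qquad i\in\mathbb Z. \tag{1}
$$

If the circle encloses every pole, these are the causal Markov parameters $H_i^{\rm c}$. They equal $0$ for $i<0$, $D$ for $i=0$, and $CA^{i-1}B$ for $i\ge1$.

### 2.2 The instrumental-variable estimator

The lookback $r\ge0$ and preview $d\ge0$ are deterministic and may depend on $N$. Put $\mu=r+d+1$. **We assume $\mu=o(\sqrt N)$ throughout.** The target and the size of the omitted tail are

$$
\theta=[H_{-d}\ \cdots\ H_r],\qquad \tau=\Big(\sum_{i\notin[-d,r]}\|H_i\|^2\Big)^{1/2}.
$$

Let $\phi(k)$ and $\phi_c(k)$ stack $u(k-i)$ and $c(k-i)$ for $i=-d,\dots,r$. With sums over $k=r,\dots,r+N-1$, define

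$$
E(k)=y(k)-\theta\phi(k),\qquad M=\frac1N\sum_k\phi(k)\phi_c(k)^\top,\qquad \varepsilon=\frac1N\sum_kE(k)\phi_c(k)^\top .
$$

The estimator of [AJA] is $\hat\theta=[\hat H_{-d}\ \cdots\ \hat H_r]=\theta+\Delta$, where

$$
\Delta M=\varepsilon. \tag{2}
$$

If $M$ is singular, take any measurable solution, and set $\|\Delta\|=\infty$ if there is none.

We use two forms of the regression residual. Let $F_i$ be the unit-circle coefficients of $C(zI-A)^{-1}B_w$. Running the stable state forward and the unstable state backward gives, as in [AJA],

$$
E(k)=\underbrace{v(k)+\sum_{i=-d}^rF_iw(k-i)}_{E^{\rm n}(k)}+\underbrace{C_{\rm s}A_{\rm s}^rx_{\rm s}(k-r)+C_{\rm u}A_{\rm u}^{-d-1}x_{\rm u}(k+d+1)}_{E^{\rm t}(k)}. \tag{3}
$$

Controllability gives $\|C_{\rm s}A_{\rm s}^r\|+\|C_{\rm u}A_{\rm u}^{-d-1}\|\lesssim\tau$, so $\mathbb E\|E^{\rm t}(k)\|^2\lesssim\tau^2$.

Running the whole state forward gives, with $\theta^{\rm c}=[H^{\rm c}_{-d}\ \cdots\ H^{\rm c}_r]$,

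$$
E^{\rm c}(k):=y(k)-\theta^{\rm c}\phi(k)=CA^rx(k-r)+\sum_{i=1}^rCA^{i-1}B_ww(k-i)+v(k). \tag{4}
$$

This residual is independent of $\phi_c(k)$. Therefore

$$
\mathbb E\varepsilon=(\theta^{\rm c}-\theta)\,\mathbb EM. \tag{5}
$$

The population IV equations are thus solved by the growing causal parameters. Equation (5) does not settle what happens when the horizons grow, because $\mathbb EM$ can then be nearly singular and $\mathbb E\varepsilon$ very small.

### 2.3 The unstable part of a linear loop

Under Assumption 2.4, let $S(z)=\sum_{j\ge0}S_jz^{-j}$ be the transfer matrix from $c$ to $u$. Both $S$ and $GS$ are stable, and $S_0=I$. The inverse $L=S^{-1}$ equals $I-KG$ or $I+K(zI-A)^{-1}B$, so it has no unit-circle poles.

Let $C_a(zI-A_a)^{-1}B_a$ be a minimal realization of the unstable part of $L$. Denote its order by $\nu$ and put $Z=A_a^{-1}$. We call the eigenvalues of $A_a$ the *unstable loop poles*.

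Comparing negative-lag coefficients in $G=(GS)L$ gives

$$
C_{\rm u}A_{\rm u}^{i-1}B_{\rm u}=C_gZ^{1-i}B_a,\qquad C_g=\sum_{j\ge0}(GS)_jC_aZ^j, \tag{6}
$$

for $i<0$. Both sides satisfy a common reversible linear recurrence, so (6) holds for every integer $i$. In particular, $C_g\ne0$, and every unstable plant pole is a loop pole. For a stable controller or for state feedback, one may take $(A_a,B_a)=(A_{\rm u},B_{\rm u})$.

The matrix $T=\mathbb EM=[S_{j-i}]_{i,j=-d}^r$ is block triangular. Its inverse is built from the causal Markov parameters of $L$. Applying (1) to $L$ yields

$$
T^{-1}=Q+UZ^{-\mu}V, \tag{7}
$$

where

$$
Q=[L_{j-i}]_{i,j=-d}^r,\qquad U=\begin{bmatrix}C_aZ\\ \vdots\\ C_aZ^\mu\end{bmatrix},\qquad V=[Z^\mu B_a\ \cdots\ ZB_a],
$$

and $L_j$ are the unit-circle coefficients of $L$.

The matrices $T,Q,U,V$ are bounded uniformly in the horizons. For $\mu\ge\nu$, minimality gives $U$ a bounded left inverse and $V$ a bounded right inverse. Multiplying (7) by $T$ on either side then shows

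$$
\|VT\|+\|TU\|\lesssim\|Z^\mu\|. \tag{8}
$$

Hence $\lambda_{\rm IV}=\sigma_{\min}(T)^2$ decays exponentially in $\mu$. For linear loops, the sample-size condition in [AJA] therefore forces $\mu=O(\log N)$, which lies within our range.

## 3 Lower Bounds and Limit Laws for Markov Parameter Estimation

We begin with controllers that may be nonlinear and time-varying. No stationarity or mixing is assumed.

**Theorem 3.1.** Under Assumption 2.3,

$$
\|\hat\theta-\theta\|+\tau=\Omega_P(1/\mu).
$$

If $\sqrt\mu\,\tau\to0$, then $\|\hat\theta-\theta\|=\Omega_P(1/\mu)$.

**Proof.** See Appendix A. ∎

When $r$ and $d$ are positive multiples of $\log N$, the coefficient error is thus at least of order $1/\log N$. For linear loops it does not tend to zero at all.

**Theorem 3.2.** Under Assumption 2.4, every sequence of horizons with $\nu\le\mu=o(\sqrt N)$ satisfies

$$
\|\hat\theta-\theta\|=\Omega_P(1).
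$$

**Proof.** See Appendix B.3. ∎

*Relation to the upper bound.* The main theorem of [AJA] is conditional, so there is no logical contradiction. Theorem 3.2 shows that, for these loops and horizons at fixed confidence, its hypotheses cannot hold along a sequence on which its bound tends to zero.

Individual coefficients can converge even though the full vector does not. Their limit depends on how the window grows with $N$.

**Theorem 3.3.** Under Assumption 2.4, suppose $r/\log N$ and $d/\log N$ have finite positive limits. Put

$$
R=\lim_{N\to\infty}N^{1/(2\mu)},
$$

and suppose no loop pole has modulus $R$. Then (2) has a unique solution with probability tending to one. For every fixed integer $i$,

$$
\hat H_i\longrightarrow H_i^{(R)}\quad\text{in probability}.
$$

Moreover, with $A_{\rm in},A_{\rm out}$ as in (1) and empty blocks omitted,

$$
\|\hat\theta-\theta\|=\Theta_P\Big(1+\|A_{\rm in}^r\|+\sqrt N\,\|A_{\rm out}^{-d}\|\Big). \tag{9}
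$$

**Proof.** See Appendix B.4. ∎

*Interpretation.* A pole $\lambda$ is expanded in forward time when $|\lambda|^{-\mu}$ is well above the sampling noise $N^{-1/2}$. It is expanded in reverse time when $|\lambda|^{-\mu}$ is well below that noise. The intended expansion therefore appears only when noise hides the small singular values of $T$. The order in (9) does not depend on the controller.

For a long preview we can find the limit law. Let $\mathbf u(s)$ be a $p\times p$ matrix process whose columns are independent copies of the steady-state input. Independently, let $\mathbf e(s)$ be an $m\times p$ matrix process whose columns are independent copies of the stationary noise $e(s)=v(s)+\sum_iF_iw(s-i)$. Define

$$
X=\sum_{s,t\ge0}Z^{s+1}B_a\,\mathbf u(s+t)\,C_aZ^{t+1},\qquad Y=\sum_{s\ge0}\mathbf e(s)\,C_aZ^{s+1}. \tag{10}
$$

**Theorem 3.4.** Under Assumption 2.4, suppose $r\to\infty$ and $\sqrt N\|Z^d\|\to0$.

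(a) The matrix $X$ is almost surely invertible, and

$$
\hat\theta-\theta=\xi_N[Z^\mu B_a\ \cdots\ ZB_a]+O_P\big(\sqrt{\mu/N}\big),\qquad \xi_N\Rightarrow YX^{-1}.
$$

For $m=\nu=1$, this limit is a centered Cauchy law.

(b) Discard the last $g=g_N$ blocks of $\hat\theta$, where $0\le g\le\mu-\nu$. The error in the remaining blocks is $O_P(\sqrt{\mu/N})$ if and only if $\|Z^g\|=O(\sqrt{\mu/N})$.

**Proof.** See Appendix B.5. ∎

Part (b) gives one repair. Another keeps every coefficient and adds instruments. Fix $\kappa\ge0$, extend $\phi_c(k)$ to the lags $-d,\dots,r+\kappa$, and start the sums at $k=r+\kappa$. Let $\hat\theta^{(\kappa)}$ be a minimizer over $\vartheta$ of

$$
\Big\|\frac1N\sum_k\big(y(k)-\vartheta\phi(k)\big)\phi_c(k)^\top\Big\|_F .
$$

This is the classical extended IV estimator. The relevant threshold is the controllability index

$$
\kappa_*=\min\{j:\operatorname{rank}[B_a\ \ A_aB_a\ \cdots\ A_a^{j-1}B_a]=\nu\}.
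$$

**Theorem 3.5.** Let Assumption 2.4 hold.

(a) If $\kappa\ge\kappa_*$, then $\|\hat\theta^{(\kappa)}-\theta\|=O_P(\sqrt{\mu/N}+\tau)$.

(b) If $\kappa<\kappa_*$, $r\to\infty$, $\sqrt N(\tau+\|Z^d\|)\to0$ and $\mu=o(N^{1/3})$, then $\|\hat\theta^{(\kappa)}-\theta\|=\Omega_P(1)$.

**Proof.** See Appendix B.6. ∎

The horizon conditions in (b) hold when $r$ and $d$ are large enough multiples of $\log N$. Since $\kappa_*\le\nu$, any upper bound on the number of unstable loop poles is a valid choice of $\kappa$. With one input, $\kappa_*=\nu$. If $B_a$ has full row rank, one extra lag suffices.

## 4 Examples

The following are analytical applications of the theorems.

**Example 4.1.** Take $\sigma_c=\sigma_v=1$, $\sigma_w=0$, and

$$
G(z)=\frac z{z-2},\qquad f(k)=-\tfrac32y(k-1).
$$

Then $S(z)=(z-2)/(z-\frac12)$ has modulus $2$ at every frequency, and the steady-state input is white with variance $13$. The target is $H_i=-2^i$ for $i<0$ and $H_i=0$ otherwise. For $r=d=\lceil\gamma\log_2N\rceil$, Theorem 3.3 gives:

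| Horizon | Limit of each fixed coefficient | Order of the full error |
|---|---|---|
| $0<\gamma<1/4$ | causal parameter $2^i\mathbf 1_{i\ge0}$ | $N^\gamma$ |
| $1/4<\gamma<1/2$ | $H_i$ | $N^{1/2-\gamma}$ |
| $\gamma\ge1/2$ | $H_i$ | $1$ |

For $\gamma>1/2$, Theorem 3.4 gives

$$
\hat H_r\Rightarrow\frac{\sum_{s\ge0}2^{-s}\mathbf e(s)}{\sum_{s\ge0}(s+1)2^{-s}\mathbf u(s)}.
$$

The numerator and denominator are independent, with variances $4/3$ and $1040/27$. The leading error halves at each earlier lag. Hence $\|\hat\theta-\theta\|\Rightarrow\sqrt{3/65}\,|\mathcal C|$, where $\mathcal C$ is standard Cauchy. The limiting median error is about $0.21$, against a target of norm about $0.58$. One extra instrument reduces the error to $O_P(\sqrt{\log N/N})$.

**Example 4.2.** The first example in [AJA] uses state feedback and a single-input plant with unstable poles $1.5$, $1.6$ and $1.7$. Thus $\kappa_*=3$. At $r=d=25$ and $N=16{,}000$, we have $N^{1/(2\mu)}\approx1.10$. Read as a guide at finite $N$, Theorem 3.3 suggests that the central coefficients should approximate the intended ones. That paper also reports decay of the full-vector error over its simulated range. We have not rerun the experiment, but Theorem 3.2 rules out continued decay to zero for the estimator (2).

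## 5 Conclusion

For an unstable plant, closed-loop stability does not give the square non-causal IV estimator the rate $N^{-1/2}$. In the linear loops considered here it has a nonvanishing error, and at logarithmic horizons the sample size determines which Laurent series it learns. Trimming coefficients or adding instrument lags restores the rate, and we found the exact threshold for each under the stated horizon conditions. We leave open the transition at a loop pole of modulus $R$, and whether the bound $1/\mu$ for nonlinear controllers can be raised to a constant.

---

Appendix A treats general controllers and Appendix B treats linear loops. We use two facts about Gaussian variables.

**(G1)** A nonconstant polynomial $q$ of degree at most two in a standard Gaussian vector satisfies

$$
\tfrac12\mathbb E\|\nabla q\|^2\le\operatorname{Var}q\le\mathbb E\|\nabla q\|^2,\qquad \mathbb P\big(|q|\le s\sqrt{\operatorname{Var}q}\big)\le C_0\sqrt s
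$$

for all $s>0$, with an absolute constant $C_0$. The variance bounds follow by direct calculation. The probability bound is due to Carbery and Wright (2001).

**(G2)** Let $\alpha,\beta$ be scalar outputs of linear filters driven by $(c,w,v)$, with bounded $\ell^1$ norms. Then $N^{-1/2}\sum_k\alpha(k)\beta(k)$, summed over at most $N$ times, is a Gaussian quadratic form of rank at most $2N$ and operator norm $O(N^{-1/2})$. Its cumulant of order $j\ge2$ is therefore $O(N^{1-j/2})$. In particular its variance is bounded. Finitely many such sums, once centered, are jointly asymptotically Gaussian whenever their covariances converge.

## Appendix A: Proof of Theorem 3.1

Assume first that $\sqrt\mu\,\tau\to0$. This forces $d\to\infty$.

### A.1 A small error requires a nearly singular matrix

Put $a_r=\|A_{\rm u}^r\|\ge1$. By (1), controllability and observability, for $\mu\ge n_{\rm u}$,

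$$
\|\theta^{\rm c}-\theta\|\ge\big\|C_{\rm u}A_{\rm u}^r[A_{\rm u}^{-n_{\rm u}}B_{\rm u}\ \cdots\ A_{\rm u}^{-1}B_{\rm u}]\big\|\gtrsim\|C_{\rm u}A_{\rm u}^r\|\gtrsim a_r .
$$

Choose $\delta_0>0$ so that $\|\theta^{\rm c}-\theta\|\ge2\delta_0a_r$.

We have $\|A^i\|\lesssim a_r\|A_{\rm u}^{-(r-i)}\|$ for $0\le i\le r$. Hence (4) gives $\mathbb E\|E^{\rm c}(k)\|^2\lesssim a_r^2$. Also, $E^{\rm c}(k)$ is determined by $w$, $v$ and the excitation before time $k-r$. For each $j\le r$, the terms $E^{\rm c}(k)c(k-j)^\top$ are therefore martingale differences. Consequently

$$
(\hat\theta-\theta^{\rm c})M=\frac1N\sum_kE^{\rm c}(k)\phi_c(k)^\top=O_P\big(a_r\sqrt{\mu/N}\big).
$$

It follows that

$$
\sigma_{\min}(M)=O_P\big(\sqrt{\mu/N}\big)\quad\text{on the event }\{\|\Delta\|\le\delta_0\}. \tag{11}
$$

### A.2 Conditioning on the outputs

Let $\mathbf g$ be the standard Gaussian vector generating $(c,w,v)$ up to time $\ell=N+r+d-1$. Let $y^\circ$ be the output produced by the same noises and the input $c$ alone. It is linear in $\mathbf g$.

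The difference $y-y^\circ$ is the causal response to $f$, and $f(k)$ depends only on earlier outputs. By induction, $y$ and $y^\circ$ up to time $\ell$ generate the same sigma-field $\mathcal Y$. Given $\mathcal Y$, the signals $y$ and $f$ are fixed, and $\mathbf g$ is standard Gaussian on a translate of

$$
\mathcal N=\{\mathbf g:y^\circ=0\}.
$$

On that affine space, the entries of $M$ and $\varepsilon$ are polynomials of degree at most two.

With $f$ fixed, the squared gradient of an entry of $M$ is at most $2N^{-2}\sum_{k\le\ell}(\|u(k)\|^2+\|c(k)\|^2)$. Put $\bar M=\mathbb E[M\mid\mathcal Y]$. By (G1), $\mathbb E\|M-\bar M\|_F^2\lesssim\mu^2/N$.

Choose a $\mathcal Y$-measurable unit vector $b$ with $\|\bar Mb\|=\sigma_{\min}(\bar M)$. By (11),

$$
\|Mb\|\le\sigma_{\min}(M)+2\|M-\bar M\|=O_P(\mu/\sqrt N)\quad\text{on }\{\|\Delta\|\le\delta_0\}. \tag{12}
$$

### A.3 The noise in the weak direction cannot vanish

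Let $q=N^{-1}\sum_kE_1(k)\,b^\top\phi_c(k)$ be the first entry of $\varepsilon b$. We show that $|q|=\Omega_P(N^{-1/2})$.

Choose an input channel $a$ for which the sequence $b^{(a)}=(b_{j,a})_{j=-d}^r$ has norm at least $p^{-1/2}$. Write

$$
\chi(\zeta)=\det(I-\zeta A)=\sum_{s=0}^n\chi_s\zeta^s,\qquad \chi(\zeta)G(1/\zeta)=\sum_{s=0}^nP_s\zeta^s .
$$

For $\mu\le t<N-n$, let $h_t$ be the direction that adds $\chi_s$ to $c_a(t+s)$ and subtracts column $a$ of $P_s$ from $v(t+s)$, for $s=0,\dots,n$. These changes cancel in $y^\circ$, so $h_t\in\mathcal N$. Since $\sigma_v>0$, the Gram matrix of these directions is banded with bounded entries. Thus

$$
\sum_t(\partial_{h_t}q)^2\lesssim\|\nabla_{\mathcal N}q\|^2. \tag{13}
$$

Let $\psi=\chi*b^{(a)}$, and let $\pi$ be the convolution of $\chi$ with $((H_i)_{1a})_{i=-d}^r$. Differentiating with $y$ and $f$ fixed gives

$$
N\partial_{h_t}q=\sum_s\psi_sE_1(t+s)-\sum_s\pi_s\,b^\top\phi_c(t+s)=b^\top\gamma_t+\sum_s\psi_sE^{\rm t}_1(t+s),
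$$

where

$$
(\gamma_t)_{j,a'}=\mathbf 1_{a'=a}\sum_s\chi_sE_1^{\rm n}(t+j+s)-\sum_s\pi_sc_{a'}(t+s-j).
$$

For each of the $p$ possible values of $a$, the entries of $\gamma_t$ are linear filters of $(c,w,v)$ with bounded $\ell^1$ norms. They do not involve the controller. By (G2), the matrix $N^{-1}\sum_t\gamma_t\gamma_t^\top$ is within $O_P(\mu/\sqrt N)=o_P(1)$ of its mean.

For every deterministic unit vector $b$ with $\|b^{(a)}\|\ge p^{-1/2}$, the contribution of $v$ gives

$$
\mathbb E(b^\top\gamma_t)^2\ge\sigma_v^2\|\psi\|_2^2\ge\frac{\sigma_v^2}p\min_{|\zeta|=1}|\chi(\zeta)|^2>0 .
$$

The matrix estimate is uniform in $b$, so it also applies to our random choice. Hence $\sum_t(b^\top\gamma_t)^2\gtrsim N$ with probability tending to one.

By Young's inequality, the tail contribution has $\ell^2$ norm over $t$ at most

$$
\|\psi\|_1\Big(\sum_k\|E^{\rm t}(k)\|^2\Big)^{1/2}=O_P(\sqrt{\mu N}\,\tau)=o_P(\sqrt N).
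$$

So (13) gives $\|\nabla_{\mathcal N}q\|^2\gtrsim1/N$ on an event of probability tending to one. Its conditional probability given $\mathcal Y$ exceeds $1/2$ with probability tending to one. In that case (G1) gives $\operatorname{Var}(q\mid\mathcal Y)\gtrsim1/N$. The Carbery–Wright bound, applied conditionally, proves $|q|=\Omega_P(N^{-1/2})$.

### A.4 Assembling the theorem

By (2), $|q|\le\|\Delta\|\,\|Mb\|$. Either $\|\Delta\|>\delta_0$, or (12) applies. This proves $\|\Delta\|=\Omega_P(1/\mu)$ when $\sqrt\mu\,\tau\to0$.

For the general claim, pass to subsequences. If $\mu$ is bounded, then $\tau$ is bounded below because the plant is unstable. If $\tau\ge1/\mu$, the claim is immediate. In the remaining case, $\mu\to\infty$ and $\tau<1/\mu$, so $\sqrt\mu\,\tau\to0$. ∎

## Appendix B: Proofs of Theorems 3.2–3.5

### B.1 Reduction to a system of fixed size

Write $W=M-T$ and $\eta=\varepsilon-\mathbb E\varepsilon$. By (G2), their entries have variance $O(1/N)$. The blocks of $U$ and $V$ decay geometrically, so

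$$
\begin{gathered}
\|W\|=O_P(\mu/\sqrt N),\qquad \|\eta\|+\|VW\|+\|WU\|=O_P\big(\sqrt{\mu/N}\big),\\
\|VWU\|+\|\eta U\|=O_P(N^{-1/2}).
\end{gathered} \tag{14}
$$

We work on the event $\|QW\|\le1/2$, whose probability tends to one, and put $\Lambda=(I+QW)^{-1}$.

By (1) and (6), $\theta^{\rm c}-\theta=C_gZ^{-r}V$. Put $h=\eta-\Delta W$. Using (5) and (7), equation (2) becomes

$$
\Delta=\xi V+hQ,\qquad \xi=C_gZ^{-r}+hUZ^{-\mu}.
$$

Substituting for $\Delta$ in the definition of $h$ gives $h=(\eta-\xi VW)\Lambda$. Hence

$$
\xi\big(\sqrt NZ^\mu+X_N\big)=\sqrt N\,C_gZ^{d+1}+Y_N, \tag{15}
$$

where $X_N=\sqrt N\,VW\Lambda U$ and $Y_N=\sqrt N\,\eta\Lambda U$. The steps are reversible, so solutions of (2) correspond bijectively to solutions $\xi\in\mathbb R^{m\times\nu}$ of (15).

From $\Lambda=I-\Lambda QW$ and (14),

$$
X_N=\sqrt N\,VWU+o_P(1),\qquad Y_N=\sqrt N\,\eta U+o_P(1), \tag{16}
$$

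and both are $O_P(1)$. Also,

$$
\Delta=\xi V+(1+\|\xi\|)\,O_P\big(\sqrt{\mu/N}\big). \tag{17}
$$

For $\mu\ge\nu$ we have $\|\xi V\|\asymp\|\xi\|$.

### B.2 Gaussian limits

Let $\alpha$ be a coordinate of $u$ or $E$. Its impulse response from $(c,w,v)$ decays geometrically in both directions, uniformly in the horizons. Let $J$ be the centered version of

$$
N^{-1/2}\sum_k\alpha(k-i)c_a(k-j),
$$

and call $l=j-i$ its lag. For two such variables, Isserlis' formula gives

$$
\operatorname{Cov}(J,J')=\mathbf 1_{a=a'}\,\Gamma_{\alpha\alpha'}(l-l')+\sum_s\beta_s\beta'_{l+l'-s}+O(\mu/N). \tag{18}
$$

Here $\Gamma_{\alpha\alpha'}(s)=\mathbb E\,\alpha(k+s)\alpha'(k)$ in steady state. The sequences $\beta$ and $\beta'$ are the impulse responses from $c_{a'}$ to $\alpha$ and from $c_a$ to $\alpha'$. The remainder accounts for the zero initial state and the ends of the sum.

**Lemma B.1.** If $r,d\to\infty$, then $(X_N,Y_N)\Rightarrow(X,Y)$.

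**Proof.** The filter defining $E$ converges in $\ell^1$ to the one defining $e$. For fixed $s,t$, the block $W_{r-s,-d+t}$ has lag $s+t-r-d$, and $\eta_{-d+s}$ has lag $s-d$.

Every sum of two of these lags tends to $-\infty$, so the second term of (18) vanishes in the limit. The lags of the two families differ by $r+O(1)$, so their cross-covariances also vanish. By (G2), jointly for finitely many indices,

$$
\sqrt N\,W_{r-s,-d+t}\Rightarrow\mathbf u(s+t),\qquad \sqrt N\,\eta_{-d+s}\Rightarrow\mathbf e(s).
$$

Bounded variances and the geometric decay of $Z^s$ allow passage to the series (10). Now use (16). ∎

**Lemma B.2.** The matrix $Y$ has a density, and $X$ is almost surely invertible. If $Z=\operatorname{diag}(Z_1,Z_2)$, then the diagonal block $X_{22}$ is also almost surely invertible.

**Proof.** The spectral densities of $e$ and $u$ are bounded below by $\sigma_v^2I$ and $SS^*$, respectively. Both bounds are uniformly positive definite. A linear functional of $\mathbf e$ or $\mathbf u$ therefore has zero variance only if all its coefficients vanish. Observability of $(C_a,Z)$ now shows that $Y$ is a nondegenerate Gaussian matrix.

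For the same reason, the linear support of $X$ contains every matrix obtained by substituting a bounded deterministic sequence for $\mathbf u$ in (10). Substitute $\sum_{j=1}^\nu\alpha_j^sf_jg_j^\top$ at time $s$, where $\alpha_j\in(-1,1)$ and $f_j,g_j\in\mathbb R^p$. The result is $Z\mathcal B\mathcal OZ$, where $\mathcal B$ has columns $(I-\alpha_jZ)^{-1}B_af_j$ and $\mathcal O$ has rows $g_j^\top C_a(I-\alpha_jZ)^{-1}$.

By controllability, the vectors $(I-\alpha Z)^{-1}B_af$ span $\mathbb R^\nu$. Thus $\det\mathcal B$ is a nonzero analytic function of the parameters. By observability the same holds for $\det\mathcal O$, and hence for their product. So the determinant is a nonzero polynomial on the support of $X$, and it vanishes with probability zero.

The block $X_{22}$ has the form (10) for the minimal subsystem associated with $Z_2$, so the same proof applies. ∎

### B.3 Proof of Theorem 3.2

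Suppose the claim fails. Then, along a subsequence, there are events of probability bounded below on which $\|\Delta\|=o(1)$. By (17), $\|\xi\|=o_P(1)$ on these events. Rewrite (15) as

$$
Y_N=\xi X_N+(\xi Z^r-C_g)\sqrt NZ^{d+1}.
$$

Relabel the outputs so that the first row $g$ of $C_g$ is nonzero. The singular value decomposition gives unit vectors $a_N,b_N$ and a singular value $s_N$ such that

$$
\sqrt NZ^{d+1}b_N=s_Na_N,\qquad |ga_N|\ge\|g\|/\sqrt\nu .
$$

On our events,

$$
(Y_Nb_N)_1=-s_N\big(ga_N+o_P(1)\big)+o_P(1). \tag{19}
$$

Pass to a further subsequence on which $a_N\to a$, $b_N\to b$, $s_N\to s_\infty\in[0,\infty]$, and $r$ is constant or tends to infinity. If $s_\infty=\infty$, then (19) contradicts $Y_N=O_P(1)$.

If $s_\infty<\infty$, then $d\to\infty$, because $Z$ is invertible. The filter defining $E$ converges to that of a stationary process $E^\infty$. This process is $e$ if $r\to\infty$, and $e(k)+\sum_{i>r}H_iu(k-i)$ if $r$ is constant. In both cases its filter is rational and has coefficient $I$ on $v(k)$. Thus $E_1^\infty$ has a spectral density that is positive almost everywhere.

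By (G2), (16) and (18), $(Y_Nb_N)_1$ converges to a Gaussian variable with variance

$$
\sum_{j=1}^p\operatorname{Var}\Big(\sum_{t\ge0}(C_aZ^{t+1}b)_j\,E_1^\infty(t)\Big).
$$

Observability makes this variance positive, so the limit has no atoms. But (19) requires an atom at $-s_\infty ga$. ∎

### B.4 Proof of Theorem 3.3

Write $Z=\operatorname{diag}(Z_1,Z_2)$, where the blocks correspond to loop poles inside and outside $|z|=R$. Partition $C_g=[C_1\ C_2]$, $\xi=[\xi_1\ \xi_2]$ and the rows of $B_a$ accordingly. Choose $1<R_1<R<R_2$ with

$$
\|Z_1^{-j}\|\lesssim R_1^j,\qquad \|Z_2^j\|\lesssim R_2^{-j}.
$$

Since $\sqrt N=R^{r+d}N^{o(1)}$, both $D_N=N^{-1/2}Z_1^{-\mu}$ and $\sqrt NZ_2^\mu$ tend to zero.

Put

$$
\omega_N=1+\|C_1Z_1^{-r}\|+\sqrt N\|C_2Z_2^{d+1}\|.
$$

Identity (6) splits according to pole modulus. By controllability, each matrix norm in $\omega_N$ is comparable to the norm of $\nu$ consecutive coefficients of the corresponding part of $G$. Minimality of that part gives $\|C_1Z_1^{-r}\|\asymp\|A_{\rm in}^r\|$ and $\|C_2Z_2^{d+1}\|\asymp\|A_{\rm out}^{-d}\|$. So $\omega_N$ has the order stated in (9).

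Substitute $\xi_1=C_1Z_1^{-r}+\zeta D_N$ in (15). Omitting the index $N$ on blocks of $X_N$ and $Y_N$, we obtain

$$
[\zeta\ \ \xi_2]\begin{bmatrix}I+D_NX_{11}&D_NX_{12}\\X_{21}&X_{22}+\sqrt NZ_2^\mu\end{bmatrix}
=[Y_1\ \ \ Y_2+\sqrt NC_2Z_2^{d+1}]-C_1Z_1^{-r}[X_{11}\ \ X_{12}].
$$

By Lemmas B.1 and B.2, the square matrix converges in law to an almost surely invertible block triangular matrix. The solution is therefore unique with probability tending to one, and

$$
\|\zeta\|+\|\xi_2\|=O_P(\omega_N),\qquad \xi_1=C_1Z_1^{-r}+o_P(\omega_N). \tag{20}
$$

With (17), this proves the upper bound in (9).

For the lower bound, (20) gives $\|C_1Z_1^{-r}\|\le\|\xi\|+o_P(\omega_N)$. The second block of (15) gives $\sqrt N\|C_2Z_2^{d+1}\|\le O_P(1)(1+\|\xi\|)$. Hence $1+\|\xi\|=\Omega_P(\omega_N)$. Theorem 3.2 and (17) give $\|\xi\|=\Omega_P(1)$, so $\|\xi\|=\Omega_P(\omega_N)$. Applying (17) again proves (9).

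For fixed $i$, equations (17) and (20) give

$$
\hat H_i-H_i=C_1Z_1^{1-i}B_{a,1}+O_P\Big(\omega_N\big(R_1^dN^{-1/2}+R_2^{-r}+\sqrt{\mu/N}\big)\Big).
$$

The sum of three terms in the remainder is at most $R^{-r}N^{o(1)}$. Both horizons are of order $\log N$, so

$$
\omega_N\lesssim R_1^r+\sqrt NR_2^{-d}\lesssim R^rN^{-\delta}
$$

for some $\delta>0$ and all large $N$. The remainder thus tends to zero. By (1) and (6), the leading term equals $H_i^{(R)}-H_i$. ∎

### B.5 Proof of Theorem 3.4

The hypotheses imply $r,d\to\infty$, and both deterministic terms in (15) tend to zero. Lemmas B.1 and B.2 give $\xi\Rightarrow YX^{-1}$. Equation (17) proves (a). When $m=\nu=1$, the limit is a ratio of independent centered Gaussian scalars.

For (b), the retained error is

$$
\xi Z^g[Z^{\mu-g}B_a\ \cdots\ ZB_a]+O_P\big(\sqrt{\mu/N}\big).
$$

Since $\mu-g\ge\nu$, the first term has norm comparable to $\|\xi Z^g\|$. The limit $YX^{-1}$ has a density. By compactness of the unit sphere, $\|\xi a_N\|=\Omega_P(1)$ for every deterministic sequence of unit vectors $a_N$. Taking a leading left singular vector of $Z^g$ gives $\|\xi Z^g\|=\Theta_P(\|Z^g\|)$. Both implications follow. ∎

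### B.6 Proof of Theorem 3.5

Now $M$, $T$ and $W$ have size $p\mu\times p(\mu+\kappa)$, and $\varepsilon,\eta$ have $p(\mu+\kappa)$ columns. The error $\Delta=\hat\theta^{(\kappa)}-\theta$ minimizes $\|\varepsilon-\Delta M\|_F$.

Let $T',Q',U',V'$ be the matrices in (7) for the window $[-d,r+\kappa]$. Then $T$ consists of the first $\mu$ block rows of $T'$, and

$$
V'=[Z^\kappa V\ \ V_\kappa],\qquad V_\kappa=[Z^\kappa B_a\ \cdots\ ZB_a].
$$

Let $\nu_0$ be the dimension of the left kernel of $V_\kappa$. It is zero exactly when $\kappa\ge\kappa_*$. Define

$$
\mathcal V_0=\{tZ^\kappa V:tV_\kappa=0\}.
$$

For any row vector $q\in\mathbb R^{p\mu}$, (7) gives $[q\ \ 0]=qTQ'+tV'$ for some row vector $t$. The last $\kappa$ blocks show that $\|tV_\kappa\|\lesssim\|qT\|$. So $t$ is within $O(\|qT\|)$ of the left kernel of $V_\kappa$, and

$$
\operatorname{dist}(q,\mathcal V_0)\lesssim\|qT\|. \tag{21}
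$$

*Part (a).* Here $\mathcal V_0=\{0\}$, so the smallest singular value of $T$ is bounded below. Since $\|W\|=o_P(1)$, we get $\|\Delta\|\lesssim\|\varepsilon\|$ with probability tending to one. The entries of $\phi_c(k)$ are orthonormal in $L^2$, so (3) and Bessel's inequality give $\|\mathbb E\varepsilon\|\lesssim\tau$. Finally, $\|\eta\|=O_P(\sqrt{\mu/N})$.

*Part (b).* The minimization separates over outputs, so we keep only the first row. Let the columns of $\Xi$ be a basis of the right kernel of $V_\kappa$, and set

$$
\Psi=\left[\,U'\quad T'^{-1}\begin{bmatrix}0\\ \Xi\end{bmatrix}\right]=\left[\,U'\quad Q'\begin{bmatrix}0\\ \Xi\end{bmatrix}\right].
$$

This matrix has $p\kappa+\nu_0$ columns. Its two groups of columns decay geometrically from opposite ends of the window. Each group has singular values bounded below, by observability and boundedness of $T'$. Thus

$$
\Psi^\top\Psi\to\operatorname{diag}(\Gamma_1,\Gamma_2)\succ0 .
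$$

By (8), $\|T\Psi\|\lesssim\|Z^\mu\|=o(N^{-1/2})$. The bounds (14) hold with $\Psi$ in place of $U$.

By (21), $T$ has $p\mu-\nu_0$ singular values bounded below. The orthogonal complement of their right singular vectors has dimension $p\kappa+\nu_0$. The range of $\Psi$ has the same dimension, so the orthogonal projectors onto these two spaces differ by $O(\|Z^\mu\|)$. For every column vector $b$, therefore,

$$
\operatorname{dist}(b,\operatorname{ran}\Psi)\lesssim\|Tb\|+\|Z^\mu\|\,\|b\|. \tag{22}
$$

Suppose, along a subsequence, that $\|\Delta\|=o(1)$ on events of probability bounded below. We work on these events. The residual $\varrho=\varepsilon-\Delta M$ satisfies

$$
M\varrho^\top=0,\qquad \|\varrho\|\le\|\varepsilon\|=O_P\big(\sqrt{\mu/N}\big).
$$

Decompose $\Delta=\Delta_0+\Delta_1$ orthogonally, with $\Delta_0\in\mathcal V_0$. By (21),

$$
\|\Delta_1\|\lesssim\|\varepsilon\|+\|\Delta_0W\|+\|\Delta_1\|\,\|W\|,
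$$

so $\|\Delta_1\|=O_P(\sqrt{\mu/N})$. Using (14) and $\sqrt N\tau\to0$,

$$
\varrho\Psi=\varepsilon\Psi-\Delta T\Psi-\Delta_0W\Psi-\Delta_1W\Psi=\eta\Psi+o_P(N^{-1/2}).
$$

Apply (22) to $\varrho^\top$, using $T\varrho^\top=-W\varrho^\top$. This gives $\|\varrho\|=O_P(N^{-1/2})$ and

$$
\varrho=\varrho\Psi(\Psi^\top\Psi)^{-1}\Psi^\top+O_P(\mu/N).
$$

Fix $t_0\ne0$ with $t_0V_\kappa=0$, and put $q_0=t_0Z^\kappa V$. Then $q_0T=t_0V'T'=o(N^{-1/2})$ by (8). Multiply $M\varrho^\top=0$ on the left by $Nq_0$. Since $\mu^{3/2}/\sqrt N\to0$, on our events we obtain

$$
(\sqrt N\,q_0W\Psi)(\Psi^\top\Psi)^{-1}(\sqrt N\,\eta\Psi)^\top=o_P(1). \tag{23}
$$

Along a further subsequence, the left side converges in law, unconditionally, to

$$
t_0Z^\kappa X\,\Gamma_1^{-1}Y^\top+\tilde X\,\Gamma_2^{-1}\tilde Y^\top .
$$

Here $Y$ denotes the first row of the matrix in (10). The variables $X,Y,\tilde X,\tilde Y$ are jointly Gaussian. They arise from correlations at lags near $-r-d$, $-d$, $0$ and $r$, respectively.

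By (18), $Y$ is uncorrelated with the other three. For the pair $(Y,\tilde Y)$, the second term of (18) vanishes because the response from $c$ to $E$ tends to zero. Thus $Y$ is independent of $(X,\tilde X,\tilde Y)$.

By Lemma B.2, $Y$ has a density and $t_0Z^\kappa X\ne0$ almost surely. The limit therefore has no atom at zero, contradicting (23). ∎
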